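# THE LOGARITHMIC VALUE OF ADAPTATION DEPTH IN KERNEL-BASED META-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A kernel meta-learner can adapt to a new task by a closed-form solve or by $T$ steps of functional gradient descent. We determine the cost of the second choice when the kernel, the initial function and a fixed step size are all chosen optimally. For $n$ support points and signal-to-noise ratio $\kappa$, the worst-case ratio of the two excess transfer risks is, up to universal constants,
$$1+\frac{\kappa}{1+\log T+T/n}.$$
Until $T$ reaches about $n\log n$, depth is therefore worth only its logarithm, and matching the closed form within a constant factor takes $\min\{e^{\Theta(\kappa)},\Theta(n\kappa)\}$ steps. The upper bound holds for every input distribution and is dimension-free. The lower bound holds against every kernel. A universal step-size schedule reduces the required depth to $O(\kappa)$, and clipping the step on each task also removes the exponential dependence.

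## 1 INTRODUCTION

Anonymous (2027) meta-learns an inducing-point space and a shared initial function, and adapts to each task by finitely many functional gradient steps. That paper reports that closed-form kernel regression is better on some tasks. It also uses three step-size conventions. Its uniform risk bound normalizes the kernel, its meta-training uses a fixed step with a learned kernel scale, and its test procedure clips the step on each support set.

We ask how many steps are needed to catch up with the closed form once the kernel is learned, and whether the convention matters. Condition-number arguments do not answer this. The meta-learner can change the condition number by changing the kernel, but doing so also changes the statistical bias.

The conventions turn out to differ exponentially, for the following reason. An input of probability about $1/n$ appears $j$ times in the support set with probability about $j^{-j}$. If the iteration overshoots on such a set, its error grows exponentially in $T$. A fixed step must therefore be stable up to $j\approx T/\log T$, which leaves each observation a total step length of only $\log T$. The harder part is to show that this much is always available, whatever the dimension and spectrum.

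We prove the following.

1. For a fixed step, we give matching upper and lower bounds on the worst-case risk ratio for all $n$, $T$ and $\kappa$. The upper bound also holds for each task distribution separately: stopping at depth $T$ costs no more, up to a constant, than adding label noise of variance $1/(1+\log T+T/n)$.
2. We find the exact order of the ratio for normalized kernels, and show that scheduled or clipped steps can need exponentially less depth than a fixed step.

## 2 RELATED WORK

**Closed-form adaptation and early stopping.** Bertinetto et al. (2019) and Patacchiola et al. (2020) learn kernels for closed-form prediction. For a given kernel, Ali et al. (2019) bound the risk of gradient flow by a constant times that of ridge regression. Wu et al. (2025) compare gradient descent with ridge regression under distributional assumptions on the features. These comparisons let the stopping time grow as needed. The upper bound in Proposition 1 is the argument of Ali et al. in our setting, and it needs order $n\kappa$ steps.

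**Learned preconditioners.** For Gaussian inputs and bounded signal-to-noise ratio, one optimally preconditioned step is nearly Bayes optimal (Wu et al., 2024), also with a learned initialization (Zhang et al., 2024). These are the closest results, and our kernels modify their regularized inverse covariance. Gatmiry et al. (2024a) analyze several steps for noiseless Gaussian data, with $n$ exponential in the depth. Gatmiry et al. (2024b) bound the depth in terms of a prescribed range of eigenvalues. We know of no earlier matching bounds that cover all depths and noise levels, or that optimize over all kernels.

**Unbounded spectra.** Wang et al. (2021) truncate diverging runs when learning a step size, and rare diverging prompts have been observed to dominate the average loss of looped attention (arXiv:2612.33405). Chebyshev step sizes go back to Young (1953). Pedregosa & Scieur (2020) design polynomial methods for known, possibly unbounded, spectral densities.

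**Proof techniques.** Our moment estimate treats a random matrix as an operator on a graded function space, in the spirit of the Fock-space approach of Bandeira et al. (2026). Our grading is shifted between two spectral blocks, and this shift yields the logarithm. The leave-one-out argument is related to that of Mourtada & Rosasco (2022).

## 3 METHOD

### 3.1 Tasks and the closed-form benchmark

An *environment* consists of an input law $\mu$, a random task function $f$, and a noise variance $\sigma^2>0$. The mean $\bar f$ is bounded, and
$$\operatorname{Cov}(f(x),f(x'))=\langle\psi(x),\psi(x')\rangle,\qquad \|\psi(x)\|\le1,$$
for a measurable map $\psi$ into a separable Hilbert space. The bound fixes the label scale, and $\kappa=1/\sigma^2$ is the signal-to-noise ratio.

The query $X$ and support inputs $X_1,\dots,X_n$ are i.i.d. from $\mu$ and independent of $f$. The labels are $Y_i=f(X_i)+\xi_i$, with independent centered noise of variance $\sigma^2$. Define
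$$B_n(\nu)=\mathbb E\min_{\alpha\in\mathbb R^n}\Big\{\Big\|\psi(X)-\sum_i\alpha_i\psi(X_i)\Big\|^2+\nu\|\alpha\|^2\Big\}.\tag{1}$$
Then $B_n(\sigma^2)$ is the least excess risk of any predictor that is affine in the labels. Kernel ridge regression with the task mean and covariance attains it, and it is the Bayes risk when tasks and noise are Gaussian. By (1),
$$B_n(\nu)\le B_n(t\nu)\le tB_n(\nu)\qquad(t\ge1).\tag{2}$$

### 3.2 Adaptation and step-size rules

The meta-learner chooses a dimension $p$, bounded features $\phi:\mathcal X\to\mathbb R^p$, and an initial head $\beta_0$. On a new task it runs
$$\beta_{t+1}=\beta_t-\frac{\tau_t}{n}\sum_{i=1}^n\phi(X_i)\big(\phi(X_i)^\top\beta_t-Y_i\big),\qquad 0\le t<T.$$
Its excess transfer risk is $\mathbb E(\phi(X)^\top\beta_T-f(X))^2$. We consider four rules for the positive step sizes.

| Rule | Step sizes |
|---|---|
| Normalized (nor) | $\tau_t=\tau$, with $\tau\sup_x\lVert\phi(x)\rVert^2\le1$ |
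| Fixed (fix) | $\tau_t=\tau$ |
| Scheduled (sch) | any deterministic sequence |
| Clipped (clip) | $\tau_t=\min\{\tau,\ 1/\lambda_{\max}(\frac1n\sum_i\phi(X_i)\phi(X_i)^\top)\}$ |

For each rule, let $\mathcal R^{\rm rule}$ be the infimum of the risk over all these choices. Define
$$\Psi^{\rm rule}(n,T,\kappa)=\sup\frac{\mathcal R^{\rm rule}}{B_n(\sigma^2)},$$
where the supremum is over environments with $\sigma^2=1/\kappa$ and $B_n(\sigma^2)>0$. Every rule is affine in the labels, so $\Psi^{\rm rule}\ge1$.

For the last three rules, the infimum is unchanged if $\phi$ must consist of whitened Gaussian inducing-point features with an unrestricted feature extractor (Lemma A.1).

### 3.3 The shared kernel and initial function

Our upper bounds start from the mean $\bar f$. This choice minimizes the expected squared displacement used for initialization by Anonymous (2027), because $Y_i-\bar f(X_i)$ is centered given the inputs.

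Let $\Sigma=n\,\mathbb E\,\psi(X)\psi(X)^\top$. We use features $\phi=\sqrt n\,\Gamma^{1/2}\psi$, where $\Gamma$ is a function of $\Sigma$. The logarithmic bound comes from $\tau=1$ and
$$\Gamma^{-1}=\Sigma+\Lambda I+C_0T^{9/8}P_1,\qquad \Lambda=T\sigma^2+\frac{C_0T}{\log(eT)}.\tag{3}$$
Here $C_0$ is a universal constant, and $P_1$ projects onto the eigenspaces of $\Sigma$ with eigenvalue above $T^{7/8}$. Weakly observed directions get the largest safe step. Strongly observed directions get extra damping, so that their fluctuations do not destabilize the others.

## 4 THEORY

Throughout, $n,T\ge1$ are integers and $\kappa>0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Proofs are in the appendices.

### 4.1 Constant step sizes

**Proposition 1 (Normalized steps).** *Every environment satisfies $\mathcal R^{\rm nor}\le3B_n(\sigma^2+n/T)$. Moreover, $\Psi^{\rm nor}\asymp1+n\kappa/T$.*

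The upper bound uses a multiple of the task covariance as its kernel. Under normalization, no other kernel improves the worst-case order. Freeing the kernel scale changes the answer.

**Theorem 2 (Fixed steps).** *Let $s=\log(eT)+T/n$. Every environment satisfies*
$$\mathcal R^{\rm fix}\lesssim B_n(\sigma^2+1/s).$$
*Moreover,*
$$\Psi^{\rm fix}(n,T,\kappa)\asymp1+\kappa/s.$$
*The lower bound already holds for Gaussian tasks of rank one.*

The first inequality compares with the exact closed-form risk at the same sample size. It has no additive remainder and needs no spectral decay condition.

**Corollary 3 (Required depth).** *There are universal constants $C,c>0$ such that the least $T$ with $\Psi^{\rm fix}(n,T,\kappa)\le C$ satisfies*
$$c\min\{e^{c\kappa},n\kappa\}\le T\le\big\lceil\min\{e^{\kappa},n\kappa\}\big\rceil.$$

### 4.2 Scheduled and clipped step sizes

**Theorem 4 (Scheduled steps).** *Every environment satisfies $\mathcal R^{\rm sch}\lesssim B_n(\sigma^2+1/T)$, so $\Psi^{\rm sch}\lesssim1+\kappa/T$. The schedule can be chosen to depend on $T$ alone.*

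For $1\le\kappa\le\log n$, a schedule thus achieves in $O(\kappa)$ steps a guarantee for which a fixed step needs $e^{\Omega(\kappa)}$. This exceeds the quadratic gain familiar from acceleration on a bounded spectrum.

**Theorem 5 (Clipped steps).** *Let $n\ge2$, $n'=\lfloor n/2\rfloor$ and $\ell=\log(enT)$. If $T\ge\log n$, every environment satisfies*
$$\mathcal R^{\rm clip}\lesssim\min\big\{B_n(\sigma^2+\ell/T+T^{-1/2}),\ B_{n'}(\sigma^2+\ell/T)\big\}.$$
*If $n'\ge128T\log(1+\kappa)$, some environment has $\mathcal R^{\rm clip}\gtrsim(\kappa/T)B_{n'}(\sigma^2)$.*

Where both conditions hold, this determines the cost of clipped adaptation against the half-sample benchmark up to the factor $\ell$. The theorem also shows that the fixed-step training objective and the clipped test procedure can require exponentially different depths.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The results concern the best parameters for a known environment. We do not bound the number of training tasks or inducing points, and the upper bounds assume a common input law across tasks. The lower bound in Theorem 2 concerns expected risk and is driven by rare support sets. It does not cover reweighted losses or asymmetric kernels. We have no matching lower bound for schedules, and we do not know whether the term $T^{-1/2}$ in Theorem 5 is needed.

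**Conclusion.** With a learned kernel and a fixed step, $T$ gradient updates match closed-form regression up to a signal-to-noise ratio of order $1+\log T+T/n$, and in the worst case no further. Varying the step across iterations or tasks removes this barrier.

## A NOTATION AND PRELIMINARIES

### A.1 Reductions

The predictor depends on $(\phi,\beta_0)$ only through the initial function and the kernel $\phi(x)^\top\phi(x')$. For a given initial function, its risk is continuous under uniform convergence of bounded kernels.

**Lemma A.1 (Realization by inducing points).** *Let $k(z,z')=e^{-\|z-z'\|^2/2}$, and let $\phi:\mathcal X\to\mathbb R^p$ be bounded. There are $p+1$ points $Z$ in $\mathbb R^{p+2}$ and a map $h$ such that $k(h(x),Z)K_{ZZ}^{-1}k(Z,h(x'))$ is a positive multiple of $\phi(x)^\top\phi(x')+\epsilon'$, where $\epsilon'>0$ is arbitrarily small.*

*Proof.* We use a flat limit, as in Driscoll & Fornberg (2002). Let $O$ be an isometry from $\mathbb R^p$ onto $\mathbf 1^\perp\subset\mathbb R^{p+1}$. Choose $\alpha>0$ so that $w(x)=\mathbf 1+\alpha O\phi(x)$ has entries in $[1/2,3/2]$.

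For $j\le p+1$, put $z_j=\epsilon e_j$ and $h_j=\epsilon^{-1}\log w_j$. Choose the last coordinate of $h$ so that $\|h\|^2=(p+1)/\epsilon^2$. Then $k(Z,h(x))$ is a constant multiple of $w(x)$, and $K_{ZZ}=(1-e^{-\epsilon^2})I+e^{-\epsilon^2}\mathbf 1\mathbf 1^\top$. The resulting kernel is proportional to
$$\frac{\alpha^2\phi(x)^\top\phi(x')}{1-e^{-\epsilon^2}}+\frac{p+1}{1+pe^{-\epsilon^2}}.$$
Let $\epsilon\to0$. □

The new span contains the original initial function, and the positive multiple is absorbed into the step sizes. This proves the claim at the end of Section 3.2.

For the upper bounds, we may assume $\bar f=0$ and $\beta_0=0$. Otherwise, use the features $(\sqrt{1-\epsilon}\,\phi,\sqrt\epsilon\,\bar f/\|\bar f\|_\infty)$, start from $\bar f$, and let $\epsilon\to0$.

We may also assume that $\psi$ is finite-dimensional. Otherwise, build the learner for the first $d$ coordinates $\psi^{(d)}$, which does not increase (1). All learners below give the labels weights bounded in terms of $n$ and $T$ only. The remaining covariance therefore adds at most $C(n,T)\,\mathbb E\|\psi-\psi^{(d)}\|^2$ to the risk, and this tends to zero.

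Finally, the risk depends only on second moments. We may thus take $f=\theta^\top\psi$ with $\mathbb E\theta=0$ and $\mathbb E\theta\theta^\top=I$.

### A.2 Coordinates and risk

Let $\Gamma\succ0$ commute with $\Sigma$, and suppose $\Gamma\preceq I/\Lambda$ and $\Gamma\Sigma\preceq I$ for some $\Lambda\ge1$. Write $\psi_i=\psi(X_i)$ and
$$u_i=\Gamma^{1/2}\psi_i,\quad H=\sum_iu_iu_i^\top,\quad \bar H=\mathbb EH=\Gamma\Sigma,\quad D_i=u_i\psi_i^\top-\mathbb Eu_i\psi_i^\top,\quad D=\sum_iD_i.$$
Then $\|u_i\|^2\le1/\Lambda$, $\mathbb ED_iD_i^\top\preceq\bar H/n$, and
$$H\Gamma^{-1/2}=\Gamma^{1/2}\Sigma+D.\tag{4}$$

Put $r(\lambda)=\prod_{t<T}(1-\tau_t\lambda)$ and $V(\lambda)=(1-r(\lambda))^2/\lambda$, with $V(0)=0$. With features $\phi=\sqrt n\,\Gamma^{1/2}\psi$, the vector $\sqrt n\beta_T$ estimates $\Gamma^{-1/2}\theta$ with error
$$-r(H)\Gamma^{-1/2}\theta+\tfrac{1-r}{\lambda}(H)\sum_iu_i\xi_i.$$
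Hence the risk $\mathcal R$ satisfies
$$n\mathcal R=\mathbb E\|\bar H^{1/2}r(H)\Gamma^{-1/2}\|_F^2+\sigma^2\,\mathbb E\operatorname{tr}[\bar HV(H)].\tag{5}$$
This also holds for clipped steps, where $r$ depends on the support inputs.

Define $F(a)=\mathbb E\operatorname{tr}[\bar H(I+aH)^{-1}]$. For $0<a\le a'$,
$$\Lambda F(a)\le nB_n(\Lambda/a),\qquad \operatorname{tr}\bar H\le(1+a)F(a),\qquad aF(a)\le a'F(a').\tag{6}$$
Indeed, solving (1) gives $nB_n(\nu)=\mathbb E\operatorname{tr}[\bar H(\Gamma+H/\nu)^{-1}]$, and $\Gamma\preceq I/\Lambda$ gives the first inequality. The second follows from operator convexity of the inverse and $\bar H\preceq I$. The third holds because $a/(1+a\lambda)$ increases in $a$.

### A.3 Auxiliary lemmas

**Lemma A.2 (Self-normalized fluctuation).** *For $a>0$,*
$$\mathbb E\operatorname{tr}[D^\top(I+aH)^{-1}D]\le(2+a/\Lambda)^2F(a).$$

*Proof.* Let $G=(I+aH)^{-1}$, $G_i=(I+aH-au_iu_i^\top)^{-1}$ and $W=GD$. Then
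$$W=G_i(D-D_i)+G_iD_i-aG_iu_iu_i^\top W.$$
The first term is independent of the centered matrix $D_i$. With $Q=\mathbb E\operatorname{tr}D^\top W$ and $Q_0=\sum_i\mathbb E\operatorname{tr}D_i^\top G_iD_i$, it follows that
$$Q=Q_0-a\sum_i\mathbb E\langle D_i^\top G_iu_i,W^\top u_i\rangle.$$
We have $\|D_i^\top G_iu_i\|^2\le\Lambda^{-1}\operatorname{tr}D_i^\top G_iD_i$ and $a\sum_i\|W^\top u_i\|^2\le\operatorname{tr}D^\top W$. Cauchy–Schwarz gives $Q\le Q_0+\sqrt{(a/\Lambda)Q_0Q}$, so $Q\le(2+a/\Lambda)Q_0$.

Independence and $G_i\preceq(1+a/\Lambda)G$ give $Q_0\le\mathbb E\operatorname{tr}[\bar HG_1]\le(1+a/\Lambda)F(a)$. □

**Lemma A.3 (Two-scale moment bound).** *Let $P_0,P_1$ be complementary orthogonal projections. Suppose $P_0\bar HP_0\preceq\delta I$, $\|P_0u_i\|^2\le b_0$ and $\|P_1u_i\|^2\le b_1$. For any square-integrable vector $v=\sum_iv_i(X_i)$ and any integer $m\ge0$,*
$$\mathbb E\,v^\top H^mv\le\big[e^{b_0}(1+\eta e^{mb_0/2})\big]^{2m}\,\mathbb E\|v\|^2,\qquad\eta=\sqrt\delta+\sqrt{(m+1)b_1}.$$

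*Proof.* Define $\mathsf U:L^2(\mu^n;\mathbb R^d)\to L^2(\mu^n;\mathbb R^n)$ by $(\mathsf Uw)_i=u_i^\top w$. Then $\mathsf U^*\mathsf U$ is multiplication by $H$.

Let $w=\sum_{J\subseteq[n]}w_J$ be the orthogonal decomposition of Hoeffding (1948), in which $w_J$ depends only on $(X_j)_{j\in J}$ and is centered in each of these variables. Split $\mathsf U=\mathsf U^{\rm out}+\mathsf U^{\rm in}$, where
$$(\mathsf U^{\rm out}w)_i=u_i^\top\sum_{J\not\ni i}w_J,\qquad(\mathsf U^{\rm in}w)_i=u_i^\top\sum_{J\ni i}w_J.$$
Independence in the first sum and Cauchy–Schwarz in the second give
$$\|\mathsf U^{\rm out}w\|\le\|\bar H^{1/2}w\|,\qquad\|\mathsf U^{\rm in}P_jw\|^2\le b_j\sum_J|J|\,\|P_jw_J\|^2.\tag{7}$$

In the domain, give $P_1w_J$ the grade $|J|$ and $P_0w_J$ the grade $|J|-1$. In the target, give the $J$-component of coordinate $i$ the grade $|J\setminus\{i\}|$. Distinct grades are orthogonal. The product $u_i^\top w_J$ has components only at $J\setminus\{i\}$ and $J\cup\{i\}$, so in coordinate $i$ it has grade $|J\setminus\{i\}|$. Together with (7), this gives three facts.

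- $\mathsf U_0:=\mathsf U^{\rm out}P_1+\mathsf U^{\rm in}P_0$ preserves the grade. On grade $g$, it and its adjoint have norm at most $\sqrt{1+b_0(g+1)}$.
- $\mathsf U^{\rm out}P_0$ raises the grade by one and has norm at most $\sqrt\delta$.
- $\mathsf U^{\rm in}P_1$ maps grade $g$ to grade $g-1$ with norm at most $\sqrt{b_1g}$, and vanishes on grades $g\le0$.

Thus $\mathsf U_1:=\mathsf U-\mathsf U_0$ and its adjoint raise the grade by at most one. Both have norm at most $\eta$ on grades up to $m$.

Now $\mathbb E\,v^\top H^mv=\|\cdots\mathsf U\mathsf U^*\mathsf Uv\|^2$, with $m$ factors, and $v$ has grades at most one. Expand each factor as $\mathsf U_0+\mathsf U_1$ or its adjoint. A term with $j$ factors of the second type stays in grades at most $j+1$. Its norm is therefore at most $\eta^je^{mb_0(j+2)/2}\|v\|$. There are $\binom mj$ such terms. Summing over $j$ and squaring proves the claim. □

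## B PROOFS OF THE UPPER BOUNDS

Each upper bound on $\Psi$ follows from the corresponding risk bound and (2).

### B.1 Normalized steps

Take $\Lambda=n+T\sigma^2$, $\Gamma=I/\Lambda$ and $\tau=1$. Then $\|\phi\|\le1$ and $H\preceq I$. On $[0,1]$, the inequalities $0\le r\le e^{-T\lambda}$ and $1-r\le\min\{1,T\lambda\}$ give
$$r(\lambda)^2\le\frac1{1+T\lambda},\qquad V(\lambda)\le\frac{2T}{1+T\lambda}.\tag{8}$$
By (5) and (6), $n\mathcal R\le3\Lambda F(T)\le3nB_n(\sigma^2+n/T)$. □

### B.2 Fixed steps

Use (3) with $\tau=1$. Lemma A.3 applies with $b_0=1/\Lambda$, $b_1=1/(C_0T^{9/8})$ and $\delta=T^{7/8}/\Lambda$. For $m\le4T$ and $C_0\ge64$,
$$\eta e^{mb_0/2}\le C_0^{-1/2}T^{-1/16}\big(\sqrt{\log(eT)}+\sqrt5\big)(eT)^{1/32}.$$
The right side is $O(C_0^{-1/2})$ uniformly in $T$, and $b_0\le1/C_0$. Fix $C_0$ so that the bracket in Lemma A.3 is at most $\sqrt{3/2}$.

Both $\|\bar H^{1/2}\|_F^2$ and $\mathbb E\|D\|_F^2$ are at most $\operatorname{tr}\bar H$. Applying the lemma to the columns of these matrices gives, for $m\le 4T$,
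$$\mathbb E\operatorname{tr}[N^\top(H/2)^mN]\le(3/4)^m\operatorname{tr}\bar H,\qquad N\in\{\bar H^{1/2},D\}.\tag{9}$$

Let $q(\lambda)=(1-\lambda)^{T-1}$. For all $\lambda\ge0$,
$$\begin{aligned}q(\lambda)^2&\lesssim(1+T\lambda)^{-1}+(\lambda/2)^{4T-4},\\ T^2\lambda^2q(\lambda)^2&\lesssim(1+T\lambda)^{-1}+T^2(\lambda/2)^{4T-2},\\ V(\lambda)/T&\lesssim(1+T\lambda)^{-1}+(\lambda/2)^{4T}.\end{aligned}\tag{10}$$
For $\lambda\le1$, these follow from $0\le q\le e^{1-T\lambda}$ and (8). For $\lambda>1$, they follow from $\lambda-1\le(\lambda/2)^2$ and $V\le2/\lambda+2r^2$.

The quantity $T^2(1+T)(3/4)^{4T-4}$ is bounded. By (6) and (9), each left side $g$ in (10) therefore satisfies $\mathbb E\operatorname{tr}[\bar Hg(H)]\lesssim F(T)$. Lemma A.2 and (9) also give
$$\mathbb E\|q(H)D\|_F^2\lesssim\log^2(eT)\,F(T).$$

Set $M=C_0T^{9/8}\Sigma^\dagger P_1$, so that $\Gamma^{-1}=\Sigma+\Lambda I+\Sigma M$. Using (4) twice,
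$$(I-H)\Gamma^{-1/2}=\Lambda\Gamma^{1/2}+H\Gamma^{-1/2}M-D(I+M).$$
The deterministic factors satisfy $\|\Lambda\Gamma^{1/2}\|^2\le\Lambda$, $\|M\|\le C_0T^{1/4}$, and
$$\|\Gamma^{-1/2}M\|^2\le C_0^2T^{1/2}\big(T^{7/8}+\Lambda+C_0T^{9/8}\big)\lesssim\Lambda T^2.$$
Substituting $r(H)=q(H)(I-H)$ into (5) and using $\bar H\preceq I$,
$$\begin{aligned}n\mathcal R&\lesssim\Lambda\,\mathbb E\operatorname{tr}[\bar H(I+T^2H^2)q(H)^2]+T^{1/2}\,\mathbb E\|q(H)D\|_F^2+\sigma^2TF(T)\\&\lesssim\big(\Lambda+T^{1/2}\log^2(eT)\big)F(T)\lesssim\Lambda F(T).\end{aligned}$$
By (6) and (2), $\mathcal R\lesssim B_n(\sigma^2+1/\log(eT))$.

Take the better of this learner and the one in B.1. Since $\min\{1/\log(eT),n/T\}\le2/s$, the upper bound in Theorem 2 follows. □

### B.3 Scheduled steps

Take $\Lambda=64T+T^2\sigma^2$ and $\Gamma=(\Sigma+\Lambda I)^{-1}$. Lemma A.3 with $P_0=0$, $\delta=b_0=0$ and $b_1=1/\Lambda$ gives (9) for $m\le2T$, because $(1+\sqrt{3/64})^2<3/2$.

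Use the steps $\tau_0=1$ and $\tau_t^{-1}=8\sin^2\frac{\pi t}{2T-1}$ for $1\le t<T$. Then $r=(1-\lambda)q$, where the product formula for the sine gives
$$q(8\sin^2\omega)=\frac{\sin((2T-1)\omega)}{(2T-1)\sin\omega},\qquad\prod_{t=1}^{T-1}\tau_t^{-1}=(2T-1)2^{T-1}.$$
On $[0,8]$ we have $q^2\le\min\{1,8/(T^2\lambda)\}$. Markov's polynomial inequality then gives $|q'|\le T^2$, so $|1-r|\le\min\{8,2T^2\lambda\}$. For $\lambda>8$, the product form gives $|q|\le(\lambda/2)^{T-1}$. Hence, for all $\lambda\ge0$,
$$q^2\lesssim\frac1{1+T^2\lambda}+(\lambda/2)^{2T-2},\qquad V\lesssim\frac{T^2}{1+T^2\lambda}+(\lambda/2)^{2T-1}.$$

By (4), $(I-H)\Gamma^{-1/2}=\Lambda\Gamma^{1/2}-D$. For the term containing $D$, use $(I+T^2H)^{-1}\preceq(I+TH)^{-1}$ and Lemma A.2 with $a=T$. Then (5), (6) and (9) give
$$n\mathcal R\lesssim\Lambda F(T^2)+F(T)+\sigma^2T^2F(T^2)\lesssim\Lambda F(T^2)\le nB_n(\sigma^2+64/T).$$
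This proves Theorem 4. □

### B.4 Clipped steps

Let $\Lambda\ge T\sigma^2+C_1\ell$, $\Gamma=(2\Sigma+\Lambda I)^{-1}$ and $\tau=1$. Apply Lemma A.3 to the vectors $\sqrt2u_i$ and the columns of $H$, with $P_0=0$ and $m=\lfloor\Lambda/40\rfloor-1$. For a large universal $C_1$,
$$\mathbb P(\|H\|>1)\le\mathbb E\operatorname{tr}H^{m+2}\le(3/4)^mn^2\le1/(nT).$$
Clipping ensures $|r|\le1$ and $V\le T$ on the spectrum of $H$. The integrand of (5) is thus at most $(2n+2\Lambda)\operatorname{tr}\bar H\le8nT\Lambda F(T)$. So the event $\|H\|>1$ contributes at most $8\Lambda F(T)$.

On the complement no clipping occurs, and $r(\lambda)=(1-2\lambda)q(\lambda)+2^{-T}$, where
$$0\le q(\lambda)=\frac12\sum_{t=0}^{T-1}2^{-t}(1-\lambda)^{T-1-t}\le\frac12\sum_{t\ge0}\frac{2^{-t}(t+2)}{1+T\lambda}=\frac3{1+T\lambda}\qquad(0\le\lambda\le1).$$
Since $T\ge\log n$, the constant $2^{-T}$ contributes at most a multiple of $4^{-T}(2n+\Lambda)\operatorname{tr}\bar H\lesssim\Lambda F(T)$. By (4), $(I-2H)\Gamma^{-1/2}=\Lambda\Gamma^{1/2}-2D$. With (8), we obtain
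$$n\mathcal R\lesssim\Lambda F(T)+\mathbb E\operatorname{tr}[D^\top(I+TH)^{-1}D].\tag{11}$$

For the first bound in Theorem 5, take $\Lambda=T\sigma^2+C_1\ell+\sqrt T$. Lemma A.2 with $a=\sqrt T$ bounds the last term by $9F(\sqrt T)\le9\Lambda F(T)$. Now apply (6).

For the second, take $\Lambda=T\sigma^2+C_1\ell$. Split the sample into its first $n'$ points and the rest, so that $D=D'+D''$ and $H=H'+H''$. Bound $(I+TH)^{-1}$ by $(I+TH'')^{-1}$ against $D'$, and by $(I+TH')^{-1}$ against $D''$. The two parts are independent and the second has at least $n'$ points, so (11) gives
$$n\mathcal R\lesssim\Lambda\,\mathbb E\operatorname{tr}[\bar H(I+TH')^{-1}]\le nB_{n'}(\Lambda/T).$$
The last inequality is proved as in (6). □

## C PROOFS OF THE LOWER BOUNDS

### C.1 The environments

Let $\mathcal X=[L]\times\{0,1\}$ and $0<\rho\le1/2$. Each *rare* point $(l,1)$ has mass $\rho/L$, and each *common* point $(l,0)$ has mass $(1-\rho)/L$. With independent standard Gaussians $\theta_l$, set
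$$f(l,1)=\theta_l,\qquad f(l,0)=\sqrt\rho\,\theta_l.$$
Given the inputs, the prediction error is affine in $(\theta,\xi)$. The risk is therefore at least the sum over $l$ of the risks of the *zero-initialized* run on the *noiseless* task $\theta=e_l$. It suffices to analyze these runs, whose iterates we denote by $f_t$.

Write $u=\sqrt{\tau/n}\,\phi$, where $\tau$ is the step actually used, and let $H=\sum_iu(X_i)u(X_i)^\top$. On $[0,2]$ we have $|1-(1-\lambda)^T|\le\min\{2,T\lambda\}$, so $V\le2T$. Consequently,
$$H\preceq2I\quad\Longrightarrow\quad f_T(x)^2\le2T\|u(x)\|^2\sum_if(X_i)^2.\tag{12}$$

When $L=1$, we call the two points $0$ and $1$. Then $\mathbb E\psi(X)^2\le2\rho$ and $\sum_i\psi(X_i)^2\ge n\rho$, so
$$B_n(\sigma^2)\le2\sigma^2/n.\tag{13}$$

### C.2 Normalized steps

Take $L=1$ and $\rho=1/(16T)$. Normalization gives $\|u\|^2\le1/n$, so (12) yields $\mathbb Ef_T(1)^2\le4T\rho=1/4$. Since $f(1)=1$, the risk is at least $\rho/4$. By (13), $\Psi^{\rm nor}\ge n\kappa/(128T)$. Together with $\Psi^{\rm nor}\ge1$, this completes Proposition 1. □

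### C.3 Fixed steps

Take $L=1$ and $\rho=1/(160ns)$. Let $N$ count the rare support points. Then $\mathbb P(N=0)\ge1/2$, and for $1\le j\le n$,
$$\mathbb P(N=j)\ge\tfrac12(n\rho/j)^j=\tfrac12(160sj)^{-j}.$$
Every choice of features and step size falls into one of three cases.

*Case 1: $n\|u(0)\|^2\ge2$.* On $\{N=0\}$, the error at $0$ has magnitude $\sqrt\rho\,\big|1-n\|u(0)\|^2\big|^T\ge\sqrt\rho$. The risk is at least $\rho/4$.

*Case 2: $n\|u(0)\|^2<2$ and $\|u(1)\|^2\le20s/T$.* On $\{N=0\}$, (12) gives $f_T(1)^2\le40sn\rho=1/4$. The risk is at least $\rho/8$.

*Case 3: $n\|u(0)\|^2<2$ and $\|u(1)\|^2>20s/T$.* Put $j=\lceil T/(5s)\rceil$, which is at most $n$ because $s\ge T/n$. Work on $\{N=j\}$. Let $K$ be the Gram matrix of $\sqrt{n-j}\,u(0)$ and $\sqrt j\,u(1)$, and set
$$\Delta_t=\Big(\sqrt{n-j}\,\big(\sqrt\rho-f_t(0)\big),\ \sqrt j\,\big(1-f_t(1)\big)\Big).$$
Then $\Delta_{t+1}=(I-K)\Delta_t$.

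Since $K_{11}>4$ and $K_{00}<2$, the top eigenvalue of $K$ exceeds $4$, and its unit eigenvector $z$ has $|z_1|\ge|z_0|$. Therefore
$$|z^\top\Delta_0|\ge\frac{\sqrt j-\sqrt{n\rho}}{\sqrt2}\ge\sqrt{j/8},\qquad\|\Delta_T\|^2\ge9^Tj/8.$$
The query loss is at least $(\rho/j)\|\Delta_T\|^2$, because $\rho(n-j)/j\le1-\rho$. The risk is thus at least
$$\frac\rho{16}\,9^T(160sj)^{-j}.$$

If $j=1$, then $160s\le320T\le160e^{2T}$. If $j\ge2$, then $j\le2T/(5s)$, and $\log(64T)\le5s$ gives
$$(160sj)^j\le\exp\Big(\frac{2T}{5s}\log(64T)\Big)\le e^{2T}.$$
Since $9>e^2$, the risk is at least $\rho/2560$.

In all three cases the risk is $\gtrsim1/(ns)$. By (13), $\Psi^{\rm fix}\gtrsim\kappa/s$. Together with $\Psi^{\rm fix}\ge1$, this completes Theorem 2.

For Corollary 3, $T\ge\min\{e^\kappa,n\kappa\}$ implies $s\ge\kappa$, so $\Psi^{\rm fix}\le C$ for a universal $C$. Conversely, $\Psi^{\rm fix}\le C$ forces $s\gtrsim\kappa$. Then $\log(eT)\gtrsim\kappa$ or $T\gtrsim n\kappa$. □

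### C.4 Clipped steps

Take $L=128T$ and $\rho=1/n$. Divide the rare points into an upper and a lower half according to $\|\phi\|$.

With probability at least $1-e^{-1/2}>3/8$, the support contains a point of the upper half. Clipping gives $H\preceq I$, so on this event every point of the lower half has $\|u\|\le1$.

Fix $(l,1)$ in the lower half and take the task $\theta=e_l$. Since $\mathbb E\sum_if(X_i)^2\le2/L$, the quantity $2T\sum_if(X_i)^2$ exceeds $1/4$ with probability at most $1/8$. By (12), the squared error at $(l,1)$ is at least $1/4$ with probability at least $1/4$. Summing over the lower half gives $\mathcal R^{\rm clip}\ge1/(32n)$.

For the benchmark, each value of $l$ occurs $N\sim\operatorname{Bin}(n',1/L)$ times among $n'$ support points. The assumption on $n'$ gives $\mathbb P(N=0)\le e^{-n'/L}\le\sigma^2$. Also $\mathbb E(N+1)^{-1}\le L/(n'+1)\le2L/n$. Hence
$$B_{n'}(\sigma^2)\le2\rho\,\mathbb E\frac{\sigma^2}{\sigma^2+\rho N}\le2\rho\,\mathbb P(N=0)+4\sigma^2\,\mathbb E\frac1{N+1}\le\frac{10L\sigma^2}n.$$
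Comparing the two bounds completes Theorem 5. □
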